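# No Free Lunch for Small Deformations

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a No Free Lunch theorem for attackers who may only warp their input. The input is a scene in $\mathbb R^d$, $d\ge2$, observed through a Poisson sample of points, such as photons or range measurements. If a classifier errs with probability $\delta$, then most inputs can be sent into its error set by a diffeomorphism of size $O(\log(1/\delta))$. The size controls both the largest displacement, in units of the sampling distance, and the logarithm of the largest distortion. The constant depends only on $d$ and on the contrast of the scene, and not on the number of points. The bound has the optimal order, and it fails for $d=1$. This answers, for such data, a question of Dohmatob (2019). The proof rests on a new $L^1$ Poincaré inequality for the Poisson process.

We also treat $\ell_\infty$ attacks on $p$ unordered independent samples. The critical radius $\sigma/\sqrt p$ is valid exactly when the sampling law satisfies a two-dimensional isoperimetric inequality. For every law with a density, we determine the worst-case rate at which accuracy is lost, up to a factor of 8.

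## 1. Introduction

A deformation attack has three ingredients.

- A scene with true label $k$ is sampled at random points, and a classifier reads the points that fall in its frame.
- The attacker sees the sample and moves all of it by one diffeomorphism $\tau$ of the ambient space. No point is created or deleted.
- The attack succeeds if the predicted label differs from $k$, while $\tau$ moves no point far and distorts no distance much.

Dohmatob (2019) showed that Talagrand's inequality $\mathrm T_2$ makes every imperfect classifier vulnerable to perturbations that are small in the geodesic distance on inputs. He left the case of small deformations open. He also suggested that a modulus of concentration should characterize robust accuracy completely. We settle the first question for Poisson-sampled scenes, and prove a form of the second for unordered data.

### 1.1 A toy example

Take a Poisson sample of intensity $\lambda$ in the plane, and a classifier that thresholds the number of points in a disc of radius $R$. This number fluctuates by about $R\sqrt\lambda$. A radial displacement of length $s$ pushes about $Rs\lambda$ points across the circle. So the label can be changed at $s\approx\lambda^{-1/2}$, the sampling distance, however large $R$ is.

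A second classifier thresholds the distance between the two closest points in the frame. To fool it, the attacker has to change a distance by a constant factor.

Our main theorem says that no classifier is essentially harder to fool than these two. The difficulty is that a classifier can combine counts at all scales and locations. It can also exploit rare structures. For instance, a large frame contains tightly packed rings of points, and a map of bounded distortion cannot carry another point through such a ring.

**Why $\mathrm T_2$ is not enough.** A continuous Gaussian field on a torus satisfies $\mathrm T_2$ for the $L^2$ distance. Yet a classifier that thresholds its maximum is unaffected by every warp.

Moreover, $\mathrm T_2$ controls a sum of squared displacements, whereas we need a maximum. Corollary 1 of Dohmatob (2019) does assert an $\ell_\infty$ radius of order $\sigma/\sqrt p$ in $\mathbb R^p$, but its proof reverses an inclusion between $\ell_2$ and $\ell_\infty$ neighbourhoods. For $X\sim\mathcal N(e_1,\mathrm{Id}_p)$, the classifier $\operatorname{sign}(x_1)$ has robust accuracy $\Phi(1-\epsilon)$ for every $p$. The geodesic theorem of that paper is not affected. Theorem 3 below identifies when the $\ell_\infty$ assertion is true for unordered data.

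### 1.2 Main contributions

For deformations of a Poisson-sampled scene in dimension $d\ge2$:

- Deformations of size $\epsilon$ multiply the odds of error of every classifier by at least $e^{c\epsilon}$, where $c$ does not depend on the frame or the resolution (Theorem 1).
- In particular, with about $N$ points in the unit square and a fixed positive error rate, a map with displacement $O(N^{-1/2})$ and distortion $O(1)$ fools the classifier on 99% of inputs.

For $\ell_\infty$ attacks on $p$ unordered samples from a law $\mu$:

- If $\mu$ satisfies a two-dimensional isoperimetric inequality with constant $\sigma$, then
$$\operatorname{acc}_\epsilon\le\Phi\Big(\Phi^{-1}(\operatorname{acc})-\frac{\epsilon\sqrt p}{\sqrt2\,\sigma}\Big).$$
Such an inequality on $\mu$ is also necessary, and $\sqrt2$ is the best constant (Theorem 3).
- For general $\mu$, the guaranteed growth rate of the odds of error equals an explicit isoperimetric quantity, up to universal factors (Theorem 4).

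### 1.3 Notation and terminology

Fix a label $k$. All probabilities refer to the law of the input $X$ given this label. A classifier $h$ is a measurable map from inputs to labels. Its error set is $B(h,k)=\{x:h(x)\ne k\}$, and
$$\operatorname{err}(h|k)=1-\operatorname{acc}(h|k)=\mathbb P(X\in B(h,k)).$$
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Robust accuracy.** A threat model is a distance on inputs. Let $\rho(x)$ be the distance from $x$ to $B(h,k)$, and set
$$\operatorname{acc}_\epsilon(h|k)=1-\operatorname{err}_\epsilon(h|k)=\mathbb P(\rho(X)>\epsilon).$$
Our bounds are continuous in $\epsilon$, so it does not matter whether the infimum defining $\rho$ is attained.

**Sampled scenes.** A *scene of contrast $K$* is a measurable function $\beta$ on $\mathbb R^d$ with $\lambda\le\beta\le K\lambda$ for some $\lambda>0$. It need not be continuous. The *sampling distance* is $\ell=\lambda^{-1/d}$. The input is a Poisson process $\eta$ of intensity $\beta$, viewed as a locally finite set. A classifier is any measurable function of $\eta\cap W$, where the *frame* $W$ is bounded. This includes every classifier that reads photon counts in pixels.

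**The deformation threat model.** A *deformation* is a smooth diffeomorphism $\tau$ of $\mathbb R^d$ that equals the identity outside a compact set. Its size is
$$|\tau|=\max\Big\{\frac{\|\tau-\mathrm{id}\|_\infty}{\ell},\ \log\big(1+\|\nabla\tau-\mathrm{Id}\|_\infty\big),\ \log\big(1+\|\nabla(\tau^{-1})-\mathrm{Id}\|_\infty\big)\Big\},$$
where matrices carry the operator norm. If $|\tau|\le\epsilon$, then for all $x\ne y$,
$$|\tau(x)-x|\le\epsilon\ell,\qquad e^{-\epsilon}\le\frac{|\tau(x)-\tau(y)|}{|x-y|}\le e^{\epsilon}.$$
We have $|\tau^{-1}|=|\tau|$, and $|\tau\circ\tau'|\le|\tau|+|\tau'|$ by the chain rule. In this model
$$\rho(\eta)=\inf\{|\tau|:\tau(\eta)\in B(h,k)\}.$$

**The $\ell_\infty$ threat model for unordered data.** Let $\mu$ be a probability measure with a density on a complete connected Riemannian manifold. The input is $X=(X_1,\dots,X_p)\sim\mu^{\otimes p}$, and the distance between inputs is $\max_i\operatorname{dist}(x_i,x_i')$. A classifier is *symmetric* if it is invariant under permutations of the $p$ points.

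### 1.4 Organization

Section 2 states and interprets the theorems. Section 3 discusses related work, and Section 4 concludes. The proofs are in Appendix A.

## 2. The theorems

### 2.1 Terminology and background

**Definition 1 (Regular functionals).** A function $F$ of a locally finite set $\eta\subset\mathbb R^d$ is *regular* if:

- it takes values in $[0,1]$;
- it depends only on the points in a fixed bounded set;
- for each $n$, the map $(x_1,\dots,x_n)\mapsto F(\{x_1,\dots,x_n\})$ is locally Lipschitz on tuples of distinct points.

For $x\in\eta$, we write $\nabla_xF(\eta)$ for the gradient with respect to the position of $x$. By Rademacher's theorem, it exists almost surely.

For a Borel subset $S$ of a manifold, let $S^r=\{x:\operatorname{dist}(x,S)\le r\}$ and
$$\mu^+(S)=\liminf_{r\downarrow0}\frac{\mu(S^r)-\mu(S)}r.$$

**Definition 2 ($\mathrm{ISO}(\sigma)$ property).** The law $\mu$ satisfies $\mathrm{ISO}(\sigma)$ if, for every Borel set $S$,
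$$\sigma\,\mu^+(S)\ge\sqrt{\mu(S)(1-\mu(S))}.$$

This is the isoperimetric inequality of the two-dimensional sphere of radius $\sigma$.

### 2.2 The No Free Lunch theorem for deformations

**Theorem 1 (No Free Lunch for small deformations).** *For every $d\ge2$ and $K\ge1$ there is $c=c(d,K)>0$ such that the following holds in the deformation threat model. Take any scene of contrast $K$, any frame, and any classifier $h$ with $\operatorname{err}(h|k)>0$.*

***(A) Robust accuracy.*** *For every $\epsilon\ge0$,*
$$\operatorname{acc}_\epsilon(h|k)\le\frac{\operatorname{acc}(h|k)}{\operatorname{acc}(h|k)+e^{c\epsilon}\operatorname{err}(h|k)}.\tag{1}$$

***(B) Mean distance to the error set.***
$$\mathbb E\,\rho(\eta)\le\frac1c\log\frac1{\operatorname{err}(h|k)}.$$

*Proof.* Apply Theorem 2 to a cutoff of $\rho$, and integrate the resulting differential inequality. The details are in Appendix A.3. ∎

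**Theorem 2 (An $L^1$ Poincaré inequality).** *Let $d\ge2$, and let $\eta$ be a Poisson process on $\mathbb R^d$ with intensity between $1$ and $K$. Every regular $F$ satisfies*
$$\operatorname{Var}F(\eta)\le C(d,K)\;\mathbb E\sum_{x\in\eta}\min\{1,\operatorname{dist}(x,\eta\setminus\{x\})\}\,|\nabla_xF(\eta)|.\tag{2}$$

*Proof.* We reveal $\eta$ by a moving hyperplane and express the variance through the effect of adding one point on that hyperplane. The region ahead of the new point is still random. With high probability it contains many clear routes along which the point can be carried away. A Sobolev inequality on those routes gives the right side of (2). The remaining cases contribute a fraction of the variance, which is absorbed on the left. See Appendix A.2. ∎

**Proposition 1 (Sharpness).** *Let the scene be constant, $\beta=\lambda$.*

1. *There is a classifier, with positive error depending only on $d$, that resists all maps of displacement at most $\ell$ with a positive probability depending only on $d$.*
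2. *For every $L\ge1$ there are classifiers of arbitrarily small positive error with the following property. For every $s\ge1$, deformations with displacement at most $L\ell$ and $\|\nabla(\tau^{-1})\|_\infty\le s$ increase the error by a factor of at most $C_ds^d$.*
3. *For $d=1$, no $c>0$ makes (1) true for all frames.*

### 2.3 The No Free Lunch theorem for $\ell_\infty$ attacks

**Theorem 3 (The radius $\sigma/\sqrt p$).** *Consider the $\ell_\infty$ threat model.*

***(A) Robust accuracy.*** *If $\mu$ satisfies $\mathrm{ISO}(\sigma)$, then for all $p\ge1$, all $\epsilon\ge0$ and all symmetric $h$,*
$$\operatorname{acc}_\epsilon(h|k)\le\Phi\Big(\Phi^{-1}(\operatorname{acc}(h|k))-\frac{\epsilon\sqrt p}{\sqrt2\,\sigma}\Big).\tag{3}$$

***(B) Converse.*** *If (3) holds for all such $p,\epsilon,h$, then $\mu$ satisfies $\mathrm{ISO}(\sqrt2\,\sigma)$.*

***(C) Best constant.*** *For the uniform law on the two-dimensional sphere of radius $\sigma$, the number $\sqrt2$ in (3) cannot be decreased.*

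For general $\mu$, let $\kappa_p(\mu)$ be the supremum of the $c\ge0$ for which (1) holds in the $\ell_\infty$ model, for all $\epsilon$ and all symmetric classifiers of $p$ points. With $t_S=\min\{\mu(S),1-\mu(S)\}$, define
$$J_p(\mu)=\inf_{S:\,t_S>0}\ \mu^+(S)\,\max\Big\{\frac1{t_S},\sqrt{\frac p{t_S}}\Big\}.$$

**Theorem 4 (Characterization).** *For every $\mu$ and every $p\ge1$,*
$$\tfrac12J_p(\mu)\le\kappa_p(\mu)\le4J_p(\mu).$$
*The upper bound is already forced by classifiers that threshold the number of points in one set.*

*Proof of Theorems 3 and 4.* See Appendix A.4. ∎

### 2.4 Reading the theorems

By (1), robust accuracy is below $\gamma$ once
$$\epsilon\ge c^{-1}\log\frac1{\gamma\operatorname{err}(h|k)}.$$
The sampling distance $\ell$ takes the place of the noise level in Dohmatob's theorem. Proposition 1 shows that neither the displacement nor the distortion can be of smaller order. It also shows that $\log(1/\operatorname{err})$ cannot be replaced by the $\sqrt{\log(1/\operatorname{err})}$ familiar from $\mathrm T_2$.

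One might try to attack by morphing the input into an independent misclassified sample. This is far too costly. Let $\beta=1$, let $W$ be a cube of volume $N$, and let $\eta'$ be an independent copy of $\eta$. With high probability, $\eta'\cap W$ contains a pair of points at distance at most $N^{-1/(2d)}$. If $\tau(\eta)\cap W=\eta'\cap W$ and $|\tau|\le\epsilon$, then $\eta$ has a pair at distance at most $e^\epsilon N^{-1/(2d)}$ within distance $\epsilon+1$ of that location. This event has probability $O((1+\epsilon)^de^{d\epsilon}N^{-1/2})$. So morphing needs distortion at least a power of $N$, whereas Theorem 1 achieves a constant.

### 2.5 Some consequences

#### 2.5.1 Targeted attacks and mixtures

The error set can be replaced by any event determined by the frame. So the attacker can reach any label that $h$ outputs with probability $\delta>0$, at mean cost at most $c^{-1}\log(1/\delta)$. If a class is a mixture of scenes of contrast $K$, then (1) holds for each scene with its own error rate, and can be averaged.

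#### 2.5.2 Deformation-stable features

Let $f$ be a real measurable function of $\eta\cap W$ with $|f(\tau(\eta))-f(\eta)|\le|\tau|$, and let $m$ be a median of $f$. Applying (1) to $\{f\le m\}$ and $\{f\ge m\}$ gives
$$\mathbb P(|f-m|>t)\le2e^{-ct}$$
at every resolution.

#### 2.5.3 Point clouds on surfaces

By the Lévy–Gromov inequality, normalized area on a closed connected surface of curvature at least $1/\sigma^2$ satisfies $\mathrm{ISO}(\sigma)$. More generally, every density bounded above and away from zero on a closed connected surface satisfies $\mathrm{ISO}(\sigma)$ for some $\sigma$. Thus Theorem 3 covers point clouds sampled from such shapes, and the attacked points stay on the surface.

#### 2.5.4 Other sampling laws

For such a density on a closed connected $d$-manifold, the least boundary measure at volume $t\le1/2$ is of order $t^{1-1/d}$. Theorem 4 gives $\kappa_p\asymp p^{1/\max(d,2)}$. For $\mu=\mathcal N(0,\sigma^2\mathrm{Id})$ in any dimension, Gaussian isoperimetry gives $\kappa_p\asymp\sqrt{\log(p+1)}/\sigma$.

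## 3. Related works

**Impossibility from concentration.** Gilmer et al. (2018), Fawzi et al. (2018), Mahloujifar et al. (2019), Shafahi et al. (2019) and Dohmatob (2019) deduce vulnerability from known concentration inequalities. For deformations, the concentration inequality itself has to be proved.

**Geometric attacks.** Xiao et al. (2018) and Alaifari et al. (2019) construct adversarial deformations of images for trained networks. Xiang et al. (2019) attack point cloud classifiers. Measuring a deformation by its displacement and its Jacobian follows Mallat (2012) and Bietti and Mairal (2019). We know of no earlier resolution-independent bound in this threat model that applies to every classifier.

**Poisson measures and diffeomorphisms.** Poisson measures with smooth positive intensity and infinite total mass are quasi-invariant and ergodic under compactly supported diffeomorphisms (Vershik, Gelfand and Graev, 1975; see also Albeverio, Kondratiev and Röckner, 1998). Theorem 1 is a uniform quantitative form of this ergodicity.

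**Uniform enlargement and matching.** Barthe (2004) studies $\ell_\infty$ isoperimetry for product measures without a symmetry assumption. Keller, Mossel and Sen (2012) prove the rate $\sqrt{\log p}$ for Gaussian sets with a transitive symmetry. Their result contains the one-dimensional Gaussian case of Section 2.5.4.

On the cube, the minimax matching theorems of Leighton and Shor (1989) and Shor and Yukich (1991) already yield $\ell_\infty$ attacks whose radius exceeds ours by a power of $\log p$. Theorems 3 and 4 remove this loss, hold at every $\epsilon$, and have converses. Matching gives no control of distortion, as Section 2.4 shows. D'Achille, Mattesini and Trevisan (2026) and Goldman, Koch and Trevisan (2026) use the usual Poincaré inequality to prove concentration of matching costs with finite exponent.

**Sources of the methods.** We use the Fock space and covariance identities of Last and Penrose (2011). Lemma 2 is a martingale form of an inequality of Talagrand (1993); Eldan and Gross (2022) develop related pathwise arguments on the cube. The idea of absorbing a likely constraint that depends only on unrevealed variables comes from kinetically constrained models (Martinelli and Toninelli, 2019). The counting of cutsets follows Babson and Benjamini (1999) and Timár (2007), and its use for isoperimetry in percolation follows Pete (2008). The proof of Theorem 3 adapts the induction of Bobkov (1997) and Bobkov and Götze (1999).

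## 4. Concluding remarks

For Poisson-sampled scenes, restricting the attacker to small deformations does not restore robustness. Every classifier with a fixed positive error is fooled at the scale of the sampling distance, with bounded distortion.

The theorems assert that attacks exist and give no algorithm. Like earlier No Free Lunch bounds, they weaken as the error tends to zero. We have not optimized the constant $c(d,K)$.

**Future directions.**

- Our deformations may move points across the edge of the frame. Does Theorem 1 hold for a fixed number of points on a closed manifold?
- Can the higher derivatives of $\tau$ also be bounded at the sampling scale?
- Which dependent point processes satisfy (2)?

## Appendix A. Proofs

### A.1 From gradient bounds to accuracy bounds

For a random variable $\rho\in[0,\infty]$, and for $r\ge0$ and $\delta>0$, define the cutoff
$$F_{r,\delta}=\min\{1,\,(1-(\rho-r)/\delta)_+\}.$$

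**Lemma 1.** *Let $j$ be continuous on $[0,1]$, positive on $(0,1)$ and zero at the endpoints. Let $\Psi'=1/j$ and $\kappa>0$. Suppose that for all $r$ and $\delta$,*
$$j(\mathbb EF_{r,\delta})-\mathbb E\,j(F_{r,\delta})\le\frac{\mathbb P(r<\rho<r+\delta)}{\kappa\delta}.$$
*Put $G(r)=\mathbb P(\rho\le r)$. Then $\Psi(G(\epsilon))\ge\Psi(G(0))+\kappa\epsilon$ whenever $0<G(0)\le G(\epsilon)<1$.*

*Proof.* As $\delta\downarrow0$, the cutoff tends pointwise to $\mathbf 1\{\rho\le r\}$. Hence $G'(r)\ge\kappa\,j(G(r))$ wherever $G$ is differentiable. The function $\Psi\circ G$ is nondecreasing, so its increment is at least the integral of its derivative. ∎

In our applications $G(0)\ge\operatorname{err}(h|k)$. We use two choices of $j$.

- For $j(t)=t(1-t)$, the left side of the hypothesis is $\operatorname{Var}F_{r,\delta}$, and the conclusion gives (1) with $c=\kappa$.
- For $j=I:=\varphi\circ\Phi^{-1}$, we have $\Psi=\Phi^{-1}$.

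### A.2 Proof of Theorem 2

Let $\nu(dx)=\beta(x)\,dx$, where $1\le\beta\le K$. In this section $x_1$ denotes the first coordinate of $x\in\mathbb R^d$. Write $\mathbb E_t$ for the operation that fixes $\eta\cap\{y_1<t\}$ and integrates out the rest of $\eta$.

Set $D_xH=H(\eta\cup\{x\})-H(\eta)$. For a finite set $S$, let
$$D_S=\prod_{x\in S}D_x,\qquad\widehat H(S)=\mathbb E\,D_SH.$$
Let $dS$ be the measure on finite sets that equals $\nu^{\otimes n}/n!$ on sets of size $n\ge0$. For bounded measurable $H,H'$ and nonnegative measurable $f$, we use the identities
$$\mathbb E[HH']=\int\widehat H(S)\,\widehat{H'}(S)\,dS,\tag{4}$$
$$\operatorname{Var}H=\mathbb E\int(\mathbb E_{x_1}D_xH)^2\,\nu(dx),\tag{5}$$
$$\mathbb E\sum_{x\in\eta}f(x,\eta\setminus\{x\})=\mathbb E\int f(x,\eta)\,\nu(dx).\tag{6}$$
These are Theorem 1.1, Theorem 1.5 and the Mecke formula (2.11) in Last and Penrose (2011). Fix a regular $F$.

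#### Step 1: a bounded test field

**Lemma 2.** *There is a measurable random field $u_x$, with $u_x$ determined by $\eta\cap\{y_1<x_1\}$, such that*
$$|u_x|\le1,\qquad\int u^2d\nu\le1,\qquad\mathbb E\int u^2d\nu\le\operatorname{Var}F,\qquad\mathbb E\int u_x\,D_xF\,d\nu\ge\tfrac78\operatorname{Var}F.$$

*Proof.* Put
$$M_x=\mathbb E_{x_1}D_xF,\qquad A_t=\int_{x_1<t}M_x^2\,d\nu.$$
We have $|M_x|\le1$, and $M$ vanishes outside a bounded set. So $A_t$ is bounded and continuous in $t$. By (5), $\mathbb EA_\infty=\operatorname{Var}F$.

Now fix $\eta\cap\{y_1<t\}$ and apply (5) to the rest of the process. This shows that $\mathbb E_t[A_\infty-A_t]$ is a conditional variance of $F$, and hence is at most $1/4$. Therefore
$$\mathbb EA_\infty^2=2\int\mathbb E\big[M_x^2(A_\infty-A_{x_1})\big]\,d\nu\le\tfrac12\operatorname{Var}F.$$

Take $u_x=M_x\mathbf 1\{A_{x_1}\le1\}$. Then
$$\int u^2d\nu=\int uM\,d\nu=\min\{A_\infty,1\}\ge A_\infty-\tfrac14A_\infty^2.$$
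Since $\mathbb E[u_xD_xF]=\mathbb E[u_xM_x]$, all four claims follow. ∎

#### Step 2: conditions on the unrevealed region

For bounded $\psi$, define
$$\|\psi\|_*^2=\int(1+|T|)^2\,\widehat\psi(T)^2\,dT.$$

**Lemma 3.** *Let $(\psi^x)$ be a bounded, jointly measurable family. Suppose that $\psi^x$ depends only on $\eta\cap\{y_1>x_1\}$ and that $\|\psi^x\|_*\le1/4$. Then $N_x=\mathbb E_{x_1}[\psi^xD_xF]$ satisfies*
$$\mathbb E\int N_x^2\,d\nu\le\tfrac19\operatorname{Var}F.$$

*Proof.* Write $S<x$ if all points of $S$ have first coordinate less than $x_1$, and define $T>x$ similarly. Then $\widehat{N_x}(S)=0$ unless $S<x$, and $\widehat{\psi^x}(T)=0$ unless $T>x$.

For $S<x$, adding points of $S$ does not change $\psi^x$. So (4) gives
$$\widehat{N_x}(S)=\mathbb E[\psi^xD_{S\cup\{x\}}F]=\int_{T>x}\widehat{\psi^x}(T)\,\widehat F(S\cup\{x\}\cup T)\,dT.$$
By Cauchy–Schwarz, and (4) applied to $N_x$,
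$$\mathbb E\int N_x^2\,d\nu\le\frac1{16}\int\!\!\int_{S<x}\int_{T>x}\frac{\widehat F(S\cup\{x\}\cup T)^2}{(1+|T|)^2}\,dT\,dS\,\nu(dx).$$
On sets of size $n$, the measure $dS$ is $\nu^{\otimes n}$ restricted to tuples with increasing first coordinates. Hence, for fixed $|T|=m$, the map $(S,x,T)\mapsto S\cup\{x\}\cup T$ is a measure-preserving bijection onto the sets of size greater than $m$, up to null sets. The right side is therefore at most
$$\frac1{16}\sum_{m\ge0}\frac1{(1+m)^2}\int_{U\ne\emptyset}\widehat F(U)^2\,dU=\frac{\pi^2}{96}\operatorname{Var}F\le\frac19\operatorname{Var}F.\qquad∎$$

**Lemma 4.** *Let $V_1,\dots,V_m$ be disjoint Borel sets with $\nu(V_i)\le1$. If $\psi$ depends only on which of them contain a point of $\eta$, then*
$$\|\psi\|_*\le(1+2m)(\mathbb E\psi^2)^{1/2}.$$

*Proof.* Discard the null sets among the $V_i$. Let $\chi_i$ be the indicator of $\{\eta\cap V_i=\emptyset\}$, centred and normalized in $L^2$. The products $\chi_A=\prod_{i\in A}\chi_i$ form an orthonormal basis of the functions under consideration.

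The kernel $\widehat{\chi_i}$ vanishes except on nonempty subsets of $V_i$, where its modulus is constant. By (4), $\widehat{\chi_i}(T)^2dT$ is a probability measure. Under it, $|T|$ is a Poisson variable of mean $v=\nu(V_i)$ conditioned to be positive. Its second moment is $(v+v^2)/(1-e^{-v})\le4$.

By independence, $\widehat{\chi_A}(T)=\prod_{i\in A}\widehat{\chi_i}(T\cap V_i)$ if $T\subset\bigcup_{i\in A}V_i$, and it is zero otherwise. Minkowski's inequality gives $\|\chi_A\|_*\le1+2|A|$. The kernels for different $A$ have disjoint supports, so the $\chi_A$ are also orthogonal for $\|\cdot\|_*$. ∎

#### Step 3: escape events

Choose $a>0$ with $Ka^d\le1$. Divide space into the cells $Q_z=az+[0,a)^d$, $z\in\mathbb Z^d$.

- A site $z$ is *clear* if $\eta$ misses every $Q_{z'}$ with $|z'-z|_\infty\le1$.
- A nearest-neighbour edge of $\mathbb Z^d$ is *open* if both its ends are clear.
- $\mathbb H_z$ is the subgraph of $\mathbb Z^d$ induced on $\{z':z'_1\ge z_1\}$.
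- A *wall around $z$* is the set of edges of $\mathbb H_z$ between $S$ and $\mathbb H_z\setminus S$, where $S\subset\mathbb H_z$ is finite, $z\in S$, and both $S$ and $\mathbb H_z\setminus S$ are connected.
- A wall is *bad* if fewer than half of its edges are open.
- A site is *free* if no wall around it is bad.

Put $z^+=z+2e_1$ and $R_z=\bigcup_{|z'-z|_\infty\le3}Q_{z'}$. For $x\in Q_z$, define the escape event
$$\mathcal G_x=\big\{\eta\cap R_z\cap\{y_1>x_1\}=\emptyset\big\}\cap\{z^+\text{ is free}\}.$$
Whether $z^+$ is free depends only on cells with first index at least $z_1+1$. So $\mathcal G_x$ depends only on $\eta\cap\{y_1>x_1\}$.

**Lemma 5.** *If $a=a(d,K)$ is small enough, then $\|1-\mathbf 1_{\mathcal G_x}\|_*\le1/4$ for every $x$.*

*Proof.* Call two edges adjacent if they lie on a common unit square. We first show that a wall around a site $z$ is connected for this adjacency.

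Suppose that it splits into nonempty parts $\Pi_1,\Pi_2$, with no square meeting both. Each unit square of $\mathbb H_z$ contains an even number of wall edges, and hence an even number of edges of $\Pi_1$. Every cycle of $\mathbb H_z$ is a sum of unit squares modulo 2, so the same holds for every cycle. But both sides of the wall are connected. So some cycle uses exactly one edge of $\Pi_1$ and one of $\Pi_2$, which is a contradiction.

A wall with $n$ edges thus has $\ell_\infty$ diameter at most $n$. It meets both rays from $z$ in the directions $\pm e_2$, so it lies within distance $n$ of $z$. The standard count of connected sets in a graph of bounded degree shows that there are at most $C_d^n$ such walls.

An edge is closed with probability at most $\alpha=4\cdot3^{d-1}Ka^d$, and we may assume $\alpha\le1$. For a constant $\Delta=\Delta(d)$, any $m$ edges include at least $m/\Delta$ whose states depend on disjoint sets of cells. A given wall of size $n$ is therefore bad with probability at most $2^n\alpha^{n/(2\Delta)}$. Consequently
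$$\mathbb P(\text{some wall of size }n\text{ around a given site is bad})\le q^n,$$
where $q\to0$ as $a\to0$. We may also assume $q\ge7^dKa^d$.

Now let $x\in Q_z$, and write $1-\mathbf 1_{\mathcal G_x}=\sum_{n\ge0}\psi_n$. Here $\psi_0$ indicates that the first condition in $\mathcal G_x$ fails. For $n\ge1$, $\psi_n$ indicates that this condition holds and that the smallest bad wall around $z^+$ has size $n$.

We have $\mathbb E\psi_n^2\le q^{\max(n,1)}$. Also, $\psi_n$ depends only on the occupancy of the sets $Q_{z'}\cap\{y_1>x_1\}$ with $|z'-z|_\infty\le n+3$. The series converges in $L^2$, so Lemma 4 gives
$$\|1-\mathbf 1_{\mathcal G_x}\|_*\le\sum_{n\ge0}\big(1+2(2n+7)^d\big)\,q^{\max(n,1)/2}.$$
This tends to zero with $a$. ∎

Fix such an $a$. From now on, $C$ denotes constants that depend only on $d$ and $K$.

#### Step 4: a deterministic Sobolev inequality

**Lemma 6.** *Fix any locally finite $\eta$, and put $w(y)=\min\{1,\operatorname{dist}(y,\eta)\}$. Let $g$ be bounded, compactly supported, and locally Lipschitz on $\mathbb R^d\setminus\eta$. If $|u|\le1$ and $\int u^2d\nu\le1$, then*
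$$\int|u_x|\,\mathbf 1_{\mathcal G_x}\,|g(x)|\,\nu(dx)\le C\int w\,|\nabla g|\,dy.$$

*Proof.* **Isoperimetry for free sites.** For a finite $S\subset\mathbb Z^d$, let $n(S)$ be the number of free sites in $S$. Let $o(S)$ be the number of open edges leaving $S$. We claim that
$$\sqrt{n(S)}\le o(S).\tag{7}$$

For each free $z\in S$, let $S_z$ be the component of $z$ in $S\cap\mathbb H_z$. The half-lattices are nested, so any two of the sets $S_z$ are nested or disjoint. The distinct maximal ones are therefore disjoint, and they cover all free sites of $S$.

Take a maximal $S_z$. Since $d\ge2$, the graph $\mathbb H_z\setminus S_z$ has exactly one infinite component. Add the finite components to $S_z$, and call the result $S'$. The edges of $\mathbb H_z$ that leave $S'$ form a wall around $z$. Each of them joins a site of $S_z$ to a site outside $S$.

Let $\pi_i$ be the map that deletes coordinate $i$. Every line in direction $e_i$ that meets $S'$ leaves $S'$ in the positive direction through a wall edge. Since $|S'|\le|\pi_1S'|\,|\pi_2S'|$, the wall has at least
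$$|\pi_1S'|+|\pi_2S'|\ge2\sqrt{|S'|}\ge2\sqrt{|S_z|}$$
edges. At least half of them are open, because $z$ is free. The walls of different maximal sets are disjoint. Summing over them gives $o(S)\ge\sum\sqrt{|S_z|}\ge\sqrt{n(S)}$, which is (7).

**Cell averages.** Let $b_z$ be the Lebesgue average of $g$ on $Q_z$. Apply (7) to the level sets of $|b|$. Minkowski's inequality gives
$$\Big(\sum_{z\text{ free}}b_z^2\Big)^{1/2}\le\int_0^\infty\sqrt{n(\{|b|>s\})}\,ds\le\sum_{zz'\text{ open}}|b_z-b_{z'}|.$$
On a clear cell we have $w\ge a$. For an open edge $zz'$, integration along its direction gives
$$|b_z-b_{z'}|\le a^{1-d}\int_{Q_z\cup Q_{z'}}|\nabla g|\le a^{-d}\int_{Q_z\cup Q_{z'}}w\,|\nabla g|.$$

Put $E_z=\{x\in Q_z:\mathcal G_x\text{ holds}\}$. This set is empty unless $z^+$ is free, and $\nu(E_z)\le1$. By Cauchy–Schwarz,
$$\sum_z|b_{z^+}|\int_{E_z}|u|\,d\nu\le\Big(\sum_{z\text{ free}}b_z^2\Big)^{1/2}\le C\int w\,|\nabla g|.\tag{8}$$

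**Moving away from the hyperplane.** Suppose that $E_z\ne\emptyset$. Let $t$ be the maximum of $az_1$ and the first coordinates of the points of $\eta\cap R_z$. Then $E_z=Q_z\cap\{x_1\ge t\}$, and $z^+$ is clear. Consider the tube
$$T_z=(Q_z\cup Q_{z+e_1}\cup Q_{z^+})\cap\{y_1>t\}.$$
Points of $\eta$ inside $R_z$ have first coordinate at most $t$. Points outside $R_z$ are at distance at least $a$ from $T_z$. Hence, on $T_z$,
$$w(y)\ge\min\{y_1-t,\,a\}\ge(y_1-t)/3.$$

A point $y$ lies on the segment from $x\in E_z$ to $x+2ae_1$ only if $t\le x_1\le y_1$. By Fubini's theorem,
$$\int_{E_z}|g(x)-g(x+2ae_1)|\,dx\le\int_{T_z}(y_1-t)\,|\nabla g|\,dy\le3\int_{T_z}w\,|\nabla g|.$$
The $L^1$ Poincaré inequality on the clear cell $Q_{z^+}$ gives
$$\int_{Q_{z^+}}|g-b_{z^+}|\le C_d\,a\int_{Q_{z^+}}|\nabla g|\le C\int_{Q_{z^+}}w\,|\nabla g|.$$
Each point belongs to at most three tubes. Using $|u|\le1$ and $\beta\le K$, we obtain
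$$\sum_z\int_{E_z}|u|\,|g-b_{z^+}|\,d\nu\le C\int w\,|\nabla g|.$$
Adding (8) completes the proof. ∎

#### Step 5: conclusion

Take $u$ from Lemma 2, and put $\psi^x=1-\mathbf 1_{\mathcal G_x}$. Since $u_x$ is determined by $\eta\cap\{y_1<x_1\}$,
$$\tfrac78\operatorname{Var}F\le\mathbb E\int u_x\mathbf 1_{\mathcal G_x}D_xF\,d\nu+\mathbb E\int u_xN_x\,d\nu.$$
By Cauchy–Schwarz and Lemmas 2, 3 and 5, the last term is at most $\frac13\operatorname{Var}F$.

For each $\eta$, the function $g(x)=D_xF(\eta)$ satisfies the hypotheses of Lemma 6, because $F$ is regular. Since $\beta\ge1$, it follows that
$$\tfrac{13}{24}\operatorname{Var}F\le C\,\mathbb E\int\min\{1,\operatorname{dist}(x,\eta)\}\,\big|\nabla_xF(\eta\cup\{x\})\big|\,\nu(dx).$$
The Mecke formula (6) turns this into (2). ∎

### A.3 Proofs of Theorem 1 and Proposition 1

Rescale space so that $\lambda=\ell=1$. This leaves the sizes of deformations unchanged.

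*Proof of Theorem 1.* Let $F=F_{r,\delta}$ be the cutoff of $\rho$. Symmetry and subadditivity of the size give
$$|F(\tau(\eta))-F(\eta)|\le|\tau|/\delta.\tag{9}$$

We check that $F$ is regular. A deformation of size less than $r+\delta$ moves points by less than $r+\delta$. So $F$ depends only on the points within that distance of $W$. Next, a small motion of finitely many distinct points extends to a deformation by means of disjoint bump functions. The size of this deformation is at most a locally uniform constant times the size of the motion. So (9) gives the local Lipschitz property. In particular, $\rho$ is measurable.

Put $w_x=\min\{1,\operatorname{dist}(x,\eta\setminus\{x\})\}$. Choose a smooth function $0\le\zeta\le1$, supported in the open ball of radius $1/2$, with $\zeta(0)=1$ and $|\nabla\zeta|\le3$. At a configuration where $F$ is differentiable, define
$$v(y)=\sum_{x\in\eta:\ \nabla_xF\ne0}w_x\,\zeta\Big(\frac{y-x}{w_x}\Big)\frac{\nabla_xF}{|\nabla_xF|}.$$
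The sum is finite, and its terms have disjoint supports. Hence $\|v\|_\infty\le1$ and $\|\nabla v\|_\infty\le3$. For $0<s<1/3$, the map $\tau_s=\mathrm{id}+sv$ is a deformation with $|\tau_s|\le-\log(1-3s)$.

Apply (9) to $\tau_s$, divide by $s$, and let $s\downarrow0$. The gradient of $F$ vanishes where $F\in\{0,1\}$, so almost surely
$$\sum_{x\in\eta}w_x|\nabla_xF|\le\frac3\delta\,\mathbf 1\{r<\rho<r+\delta\}.$$
Theorem 2 and Lemma 1 now give (A), with $c=1/(3C(d,K))$. Integrating (1) over $\epsilon\in[0,\infty)$ gives (B). ∎

*Proof of Proposition 1.*

1. Let $h$ err exactly when the closed ball of radius 2 about the origin is empty. Whenever the concentric unit ball contains a point, no displacement of size at most 1 produces an error.

2. We may take $L$ to be an integer. For $0<r\le1/L$, let $h$ err exactly when $[0,L]^d$ contains two points at distance at most $r$. Each of the $L^d$ unit cubes contains such a pair, independently, with probability at least $c_dr^d$. Together with a first-moment bound, this gives $\operatorname{err}\asymp_d(Lr)^d$. A successful attack requires a pair of points of $\eta$ in $[-L,2L]^d$ at distance at most $sr$. The expected number of such pairs is at most $C_d(Lsr)^d$.

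3. Let $h$ err exactly when $[0,L]$ contains at least $L$ points. An input with $\rho\le\epsilon$ has at least $L$ points in $[-\epsilon,L+\epsilon]$. For fixed $\epsilon$, the central limit theorem shows that both $\operatorname{err}$ and $\operatorname{err}_\epsilon$ tend to $1/2$ as $L\to\infty$. ∎

### A.4 Proofs of Theorems 3 and 4

We use the coarea inequality (Bobkov and Houdré, 1997). For every bounded Lipschitz function $g$,
$$\int_{\mathbb R}\mu^+(\{g>t\})\,dt\le\int|\nabla g|\,d\mu.\tag{10}$$

Let $h$ be symmetric with a nonempty error set, and let $F=F_{r,\delta}$. Then $F$ is symmetric and $(1/\delta)$-Lipschitz for the $\ell_\infty$ distance. Almost everywhere, therefore,
$$\sum_i|\nabla_iF|\le\delta^{-1}\mathbf 1\{r<\rho<r+\delta\}.$$
Define the random function $g(x)=F(X_1,\dots,X_{p-1},x)$. By symmetry,
$$\mathbb E\int|\nabla g|\,d\mu\le\frac{\mathbb P(r<\rho<r+\delta)}{p\,\delta}.\tag{11}$$

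In this section $\mathbb E_i$ denotes expectation given $X_1,\dots,X_i$. Put $M_i=\mathbb E_iF$. For $0\le i<p$, put
$$m_i(x)=\mathbb E_i\Big[g(x)-\int g\,d\mu\Big],\qquad s_i=\|m_i\|_{L^2(\mu)}.$$
Symmetry gives $M_{i+1}-M_i=m_i(X_{i+1})$. Thus $s_i^2$ is the conditional variance of $M_{i+1}$, and $s_i^2\le1/4$. Since $(m_i)$ is a martingale with values in $L^2(\mu)$, the sequence $(s_i)$ is a submartingale.

The next inequality is of the type used by Bobkov and Götze (1999). We include a proof.

**Lemma 7.** *Every random variable $Z\in[0,1]$ satisfies*
$$I(\mathbb EZ)^2\le(\mathbb E\,I(Z))^2+2\operatorname{Var}Z.$$

*Proof.* We may assume that $m=\mathbb EZ$ lies in $(0,1)$. Write $m=\Phi(x)$, and set
$$H(t)=I(t)-I(m)-I'(m)(t-m)+\frac{(t-m)^2}{I(m)}.$$
Since $I''=-1/I$, we have $H''(t)=2/I(m)-1/I(t)$. So $H$ is convex on an interval containing $m$, and concave on the two remaining intervals. On the first interval $H\ge0$, because $H(m)=H'(m)=0$.

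For a standard normal variable $\xi$,
$$H(0)=\frac{\Phi(x)^2}{\varphi(x)}-x\Phi(x)-\varphi(x)=\frac{\Phi(x)^2}{\varphi(x)}\operatorname{Var}(\xi\mid\xi<x)\ge0.$$
By symmetry $H(1)\ge0$. Hence $H\ge0$ on $[0,1]$.

Taking expectations gives $I(m)\,\mathbb EI(Z)\ge I(m)^2-\operatorname{Var}Z$. The claim follows from $(\mathbb EI(Z))^2\ge2I(m)\,\mathbb EI(Z)-I(m)^2$. ∎

*Proof of Theorem 3.* **(A)** Set $s_p=s_{p-1}$, and define
$$Y_i=\sqrt{I(M_i)^2+2i\,s_i^2}.$$
Jensen's inequality for the Euclidean norm, the submartingale property and Lemma 7 give
$$(\mathbb E_iY_{i+1})^2\ge(\mathbb E_iI(M_{i+1}))^2+2(i+1)s_i^2\ge Y_i^2.$$
Therefore
$$I(\mathbb EF)=Y_0\le\mathbb EY_p\le\mathbb EI(F)+\sqrt{2p}\;\mathbb Es_{p-1}.$$
By Minkowski's inequality, $\mathrm{ISO}(\sigma)$ and (10),
$$s_{p-1}\le\int_0^1\sqrt{\mu(g>t)(1-\mu(g>t))}\,dt\le\sigma\int|\nabla g|\,d\mu.$$
Now use (11), and apply Lemma 1 with $j=I$ and $\kappa=\sqrt p/(\sqrt2\,\sigma)$.

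**(B)** Let $u=\mu(S)\in(0,1)$, and assume that $\mu^+(S)<\infty$. Choose $r_n\downarrow0$ realizing the lower limit that defines $\mu^+(S)$. Put $p_n=\lfloor r_n^{-2}\rfloor$.

Let $h_n$ err exactly when at least $p_nu$ of the $p_n$ points lie in $S$. Its error tends to $1/2$. An input within distance $r_n$ of its error set has at least $p_nu$ points in $S^{r_n}$. By the Berry–Esseen theorem, the probability of the latter event tends to
$$\Phi\big(\mu^+(S)/\sqrt{u(1-u)}\big).$$
By (3), this limit is at least $\Phi(1/(\sqrt2\,\sigma))$. This is $\mathrm{ISO}(\sqrt2\,\sigma)$.

**(C)** By scaling, take $\sigma=1$. Suppose that (3) holds with $\sqrt2$ replaced by $b$. Fix $R>1$, and let $h$ err exactly when a given cap of radius $R/\sqrt p$ is empty. As $p\to\infty$, its error tends to $e^{-R^2/4}$.

An input within distance $(R-1)/\sqrt p$ of the error set has no point in the concentric open cap of radius $1/\sqrt p$. Hence
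$$\Phi^{-1}(e^{-1/4})\ge\Phi^{-1}(e^{-R^2/4})+\frac{R-1}b.$$
As $R\to\infty$, we have $\Phi^{-1}(e^{-R^2/4})\sim-R/\sqrt2$. So $b\ge\sqrt2$. ∎

*Proof of Theorem 4.* **Lower bound.** We may assume that $J_p>0$. Let $T$ be the first $i<p$ with $\sum_{j<i}s_j^2>1/2$, and let $T=p$ if there is none. Then $T$ is a stopping time, and $\sum_{i<T}s_i^2\le3/4$.

Markov's inequality gives $\mathbb P(T<p)\le2\operatorname{Var}F$. Hence
$$\mathbb E\sum_{T\le i<p}s_i^2=\mathbb E(M_p-M_T)^2\le\tfrac14\mathbb P(T<p)\le\tfrac12\operatorname{Var}F.$$
Put $U=\sum_{i<T}m_i$. Conditioning the $i$th term on $X_1,\dots,X_i$, we obtain
$$\mathbb E\int Ug\,d\mu=\mathbb E\sum_{i<T}s_i^2\ge\tfrac12\operatorname{Var}F.$$

The function $U$ has $\mu$-mean zero, and it satisfies $|U|\le p$ and $\|U\|_{L^2(\mu)}\le\sum_{i<T}s_i\le\sqrt p$. So for every Borel set $S$,
$$\Big|\int_SU\,d\mu\Big|\le\min\{p\,t_S,\sqrt{p\,t_S}\}\le\frac p{J_p}\,\mu^+(S).$$
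Apply this to the level sets of $g$. By (10),
$$\int Ug\,d\mu\le\frac p{J_p}\int|\nabla g|\,d\mu.$$
Now (11) and Lemma 1 give $\kappa_p\ge J_p/2$.

**Upper bound.** Suppose that (1) holds with constant $c$. Take $S$ with $u=\mu(S)\in(0,1)$ and $\mu^+(S)<\infty$. For $1\le n\le p$, put $b_n(u)=\mathbb P(\mathrm{Bin}(p,u)\ge n)$.

Consider the classifier that errs exactly when at least $n$ points lie in $S$. Its error is $b_n(u)$, and its robust error at radius $r$ is at most $b_n(\mu(S^r))$. Letting $r\downarrow0$ in (1), along a sequence that realizes $\mu^+(S)$, gives
$$c\,b_n(u)(1-b_n(u))\le b_n'(u)\,\mu^+(S).$$

We sum this over $n$. Let $Z$ be the difference of two independent $\mathrm{Bin}(p,u)$ variables. Then
$$\sum_nb_n'=p,\qquad\sum_nb_n(1-b_n)=\tfrac12\mathbb E|Z|.$$
Put $v=\mathbb EZ^2=2pu(1-u)$, so that $v\ge p\,t_S$. The variable $Z$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$, so $\mathbb EZ^4\le v+3v^2$. By Hölder's inequality,
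$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac v{\sqrt{1+3v}}\ge\tfrac12\min\{p\,t_S,\sqrt{p\,t_S}\}.$$
Thus
$$c\le4\,\mu^+(S)\max\{1/t_S,\sqrt{p/t_S}\}.$$
Taking the infimum over $S$ gives $\kappa_p\le4J_p$. ∎
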